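# Short Proofs and a Correction for the Limit Theorems of ϵ-sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ϵ-sensitivity analysis computes a range for a cost coefficient of a linear program from an interior solution. Park, Kim, and Park stated two theorems on its behavior near optimality. The first says that the effect of the perturbation on the duality gap vanishes as the interior solution converges to any optimal solution. The second, their main comparison, says that the range converges to that of an optimal basis when the limit is the corresponding basic solution and the basic scaling weights dominate the nonbasic ones.

First, we prove the first theorem in full generality from a single identity, without using the boundedness theorem for scaled projections. Next, under the hypotheses of the second theorem, we obtain convergence of the perturbation direction from a single inequality, and give a necessary and sufficient condition for convergence of the ranges. This condition can fail. The second theorem is false as stated, and one of the examples published to illustrate it is a counterexample.

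Keywords: Linear programming, Sensitivity analysis, Interior-point method, Optimal basis, Degeneracy

## 1. INTRODUCTION

After solving a linear program, one often asks how far a cost coefficient can move before the solution has to be revised. The simplex method answers with a ratio test at an optimal basis. An interior-point method stops without a basis, so it needs a test of its own.

Kim, Park, and Park [1] introduced such a test, called ϵ-sensitivity analysis. They showed that it agrees in the limit with the basis test at a primal and dual nondegenerate solution. Yıldırım and Todd [6] studied related bounds based on one interior-point iteration. In [7] they compared those bounds with optimal partition bounds, and obtained a weaker relationship for general degenerate problems than for nondegenerate ones. Park, Kim, and Park [2] treated ϵ-sensitivity analysis under degeneracy in two theorems. Their Theorem 3 concerns the duality gap. Its proof uses two lemmas and the uniform boundedness of weighted least-squares solutions, a result of Stewart [3] that goes back to Dikin (see [5]). Their Theorem 5 asserts that the ranges converge to the range of an optimal basis.

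The aim of this paper is to replace these arguments by short, self-contained ones. We prove Theorem 3 of [2] at full strength, with no lemma and no quoted bound. **Theorem 5 of [2] cannot be proved at full strength, because it is false.** Its proof argues that the coefficients of a system of inequalities converge, and then infers that the solution sets converge. We prove the first of these statements under the same hypotheses, and determine exactly when the second holds.

The devices used here are known. In Theorem 1 we normalize a sequence and compare its signs with those of its limit. Such sign-pattern arguments appear in Stewart [3]. The closest related estimate is that of Tseng and Luo [4], which bounds an affine-scaling direction by a constant times the objective change along it, and from which Theorem 1 could also be deduced. The simplification is to apply the sign argument directly to the desired limit, so that neither uniform bound is needed. Lemma 2 keeps the least-squares viewpoint of [2], but replaces the passage to the limit in a matrix inverse by the standard comparison of a minimizer with one competitor. We know of no earlier correction of [2].

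Section 2 fixes the notation and proves the theorem on the duality gap. Section 3 gives the corrected comparison with an optimal basis. Section 4 presents counterexamples to the original statement, and Section 5 concludes.

## 2. ϵ-SENSITIVITY ANALYSIS

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the pair

$$(P):\ \min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad (D):\ \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\}.$$

**Definition 1. (Interior solution)** *A feasible triple $(x,y,s)$ is interior if $x>0$ and $s>0$. It is ϵ-optimal if $x^Ts\le\epsilon$.*

Fix an index $k$, and let $e_k$ be the $k$-th unit vector. At an interior solution, put $w_j=x_j/s_j$, $W=\operatorname{diag}(w_j)$, and

$$F=I-A^T(AWA^T)^{-1}AW,\qquad v=(AWA^T)^{-1}AWe_k,\qquad d=Fe_k=e_k-A^Tv.$$

The matrix $W$ is written $D^2$ in [2]. These definitions give

$$AWd=0. \tag{1}$$

When $c$ is replaced by $c+\theta e_k$, the triple $(x,\,y+\theta v,\,s+\theta d)$ satisfies the new equality constraints. Its duality gap is $x^Ts+\theta\,x^TFe_k$.

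**Definition 2. (Characteristic region)** *The characteristic region at an interior solution is*

$$R=\{\theta\in\mathbb R\mid s+\theta d\ge0\}.$$

This is the region that [2, inequality (7)] compares with the region of an optimal basis. It omits the requirement that the new gap be at most ϵ, and the next theorem justifies the omission. Throughout, $(x,y,s)$ runs through a sequence of interior solutions. We suppress the sequence index, also on derived quantities such as $W$, $d$ and $R$. Starred quantities are fixed, and norms are Euclidean.

**Theorem 1** ([2, Theorem 3]). *If interior solutions $(x,y,s)$ converge to an optimal solution $(x^*,y^*,s^*)$, then $x^TFe_k\to0$ for every $k$.*

**Proof.** Let $u=F^Tx=x-WA^T(AWA^T)^{-1}b$. We must show that $u\to0$. Clearly $Au=0$. Since $W^{-1}x=s=s^*+A^T(y^*-y)$, the vector $W^{-1}u-s^*$ lies in the range of $A^T$. Hence

$$g^Ts^*=\sum_j \frac{g_ju_j}{w_j}\qquad\text{whenever } Ag=0. \tag{2}$$

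Suppose that $u\not\to0$. Pass to a subsequence on which $\|u\|\ge2\eta$ for some fixed $\eta>0$, and $u/\|u\|$ converges to a unit vector $g$. Then $Ag=0$, and eventually $g_ju_j\ge\eta g_j^2$ for all $j$. By (2),

$$g^Ts^*\ \ge\ \eta\sum_j\frac{g_j^2}{w_j}\ >\ 0. \tag{3}$$

Thus some index $j$ has $g_j\ne0$ and $s_j^*>0$. Complementary slackness gives $x_j^*=0$, so $w_j\to0$. The sum in (3) therefore tends to infinity while $g^Ts^*$ is fixed, a contradiction. □

Consequently, for fixed $\epsilon>0$, the gap requirement eventually holds on any given bounded set of values of $\theta$.

## 3. THE RELATIONSHIP WITH AN OPTIMAL BASIS WHEN THE BASIC WEIGHTS DOMINATE

Let $A_B$ be an optimal basis, with nonbasic index set $N$ and basic solution $(x^*,y^*,s^*)$. Throughout this section, the interior solutions converge to $(x^*,y^*,s^*)$. Put

$$\pi=A_B^{-T}(e_k)_B,\qquad d^*=e_k-A^T\pi.$$

Then $s_B^*=d_B^*=0$, and the basis is optimal for the cost $c+\theta e_k$ exactly when $\theta$ belongs to

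$$R^*=\{\theta\in\mathbb R\mid s^*+\theta d^*\ge0\}.$$

Both $R$ and $R^*$ are closed intervals containing zero. Convergence of intervals will mean convergence of their endpoints in $[-\infty,\infty]$.

Theorem 5 of [2] asserts that $R\to R^*$ under the condition

$$\rho:=\frac{\max_{j\in N}w_j}{\min_{j\in B}w_j}\to0. \tag{a}$$

The following lemma gives the limit on which that assertion was based.

**Lemma 2.** *At every interior solution, $\|A_B^T(v-\pi)\|\le\sqrt\rho\,\|d^*\|$. In particular, (a) implies $v\to\pi$ and $d\to d^*$.*

**Proof.** By the normal equations (1), $d$ minimizes $z^TWz$ over the vectors $z=e_k-A^Th$, $h\in\mathbb R^m$. One such vector is $d^*$, and $d_B^*=0$. Therefore

$$\Big(\min_{j\in B}w_j\Big)\|d_B\|^2\ \le\ d^TWd\ \le\ (d^*)^TWd^*\ \le\ \Big(\max_{j\in N}w_j\Big)\|d^*\|^2.$$

Finally, $d_B=A_B^T(\pi-v)$ and $A_B$ is nonsingular. □

Thus the inequalities defining $R$ converge coefficientwise to those defining $R^*$. However, an inequality such as $\delta+4\delta\theta\ge0$ tends to $0\ge0$ as $\delta\downarrow0$, while always excluding $\theta<-1/4$. The inequalities that tend to $0\ge0$ are indexed by

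$$Z=\{j\mid s_j^*=d_j^*=0\}\supseteq B.$$

Let $\widetilde R\supseteq R$ be the interval defined by $s_j+\theta d_j\ge0$ for $j\notin Z$ only.

Put $q_j=d_j/s_j$ for all $j$. For $j\notin Z$, put $q_j^*=d_j^*/s_j^*$, read as $\pm\infty$ with the sign of $d_j^*$ when $s_j^*=0$. Let $[-\beta^*,\alpha^*]$ be the smallest interval in $[-\infty,\infty]$ containing zero and these $q_j^*$. The usual ratio test says that

$$R^*\ \text{ has endpoints }\ -1/\alpha^*\ \text{ and }\ 1/\beta^*, \tag{4}$$

where $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.** *Suppose that the interior solutions converge to the basic solution of the optimal basis $A_B$ and satisfy (a). Then:*

*(i) $\widetilde R\to R^*$. In particular, every finite limit of points of $R$ lies in $R^*$.*

*(ii) $R\to R^*$ if and only if*

$$-\beta^*\le\liminf q_j\quad\text{and}\quad\limsup q_j\le\alpha^*\qquad\text{for all }j\in Z. \tag{5}$$

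**Proof.** Define $\tilde\alpha,\tilde\beta$ from the ratios $q_j$, $j\notin Z$, in the same way as $\alpha^*,\beta^*$. Define $\alpha,\beta$ likewise from all the $q_j$. The rule (4) then gives the endpoints of $\widetilde R$ and $R$, and $t\mapsto1/t$ is a homeomorphism of $[0,\infty]$.

By Lemma 2, $q_j\to q_j^*$ for $j\notin Z$. Hence $(\tilde\alpha,\tilde\beta)\to(\alpha^*,\beta^*)$, which proves (i). Moreover,

$$\alpha=\max\Big\{\tilde\alpha,\ \max_{j\in Z}q_j\Big\},\qquad \beta=\max\Big\{\tilde\beta,\ \max_{j\in Z}(-q_j)\Big\}.$$

These converge to $\alpha^*$ and $\beta^*$ exactly when (5) holds. □

Condition (5) can sometimes be read from the simplex tableau. Let $T=-A_B^{-1}A_N$, so that $x_B=x_B^*+Tx_N$. Since $w_jd_j=x_jq_j$, equation (1) becomes

$$x_iq_i=\sum_{j\in N}T_{ij}\,x_jq_j,\qquad i\in B. \tag{6}$$

**Corollary 4.** *Suppose that (a) holds, that $s_N^*>0$, and that row $i$ of $T$ is nonnegative for every $i\in B$ with $x_i^*=0$. Then $R\to R^*$.*

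**Proof.** Here $Z=B$. For $j\in N$ we have $x_j\to0$, and $q_j$ has the finite limit $q_j^*$. If $x_i^*>0$, then (6) gives $q_i\to0$. If $x_i^*=0$, then $x_i=\sum_{j\in N}T_{ij}x_j$, so (6) expresses $q_i$ as a convex combination of the $q_j$, $j\in N$. In both cases (5) holds. □

When $x_B^*>0$ and $s_N^*>0$, all the hypotheses of Corollary 4 hold automatically. This recovers the nondegenerate convergence theorem of [1].

## 4. COUNTEREXAMPLES UNDER PRIMAL OR DUAL DEGENERACY

It is concluded in [2] that nondegeneracy on one side suffices for $R\to R^*$, at least along sequences satisfying (a). We give a counterexample for each side. Every version of the characteristic region in [2], with or without the gap requirement, is a subset of $R$. Since the limit of $R$ is too small in both examples, the choice of version does not affect the failure.

**Example 1. (Dual nondegenerate limit)** Problem (LP1) of [2] has $k=2$ and

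$$A=\begin{pmatrix}4&3&-1&0&0\\2&5&0&-1&0\\3&4&0&0&-1\end{pmatrix},\qquad b=(12,10,11)^T,\qquad c=(4,5,0,0,0)^T.$$

Take the first family of interior solutions considered there, with $\delta\downarrow0$:

$$\begin{aligned}
x&=(15/7+\delta,\ 8/7+\delta,\ 7\delta,\ 7\delta,\ 7\delta)^T,\\
y&=(1/7-\delta,\ \delta,\ 8/7-\delta)^T,\\
s&=(5\delta,\ 2\delta,\ 1/7-\delta,\ \delta,\ 8/7-\delta)^T.
\end{aligned}$$

The limit is the basic solution of $B=\{1,2,4\}$, and $s_N^*>0$. Condition (a) holds because $w_1,w_2\to\infty$, $w_4=7$, and $w_3,w_5\to0$. We have

$$\pi=(-3/7,\,0,\,4/7)^T,\qquad d^*=(0,\,0,\,-3/7,\,0,\,4/7)^T.$$

Thus $q_3^*=-3$, $q_5^*=1/2$, and $R^*=[-2,1/3]$, in agreement with [2].

Lemma 2 gives $q_3\to-3$ and $q_5\to1/2$, and then (6) gives $q_1,q_2\to0$. Adding the first two constraints and subtracting twice the third yields $x_4=-x_3+2x_5$. Since $x_3=x_4=x_5$ along the family, (6) gives

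$$q_4=-q_3+2q_5\to4.$$

Therefore $R\to[-1/4,\,1/3]\ne R^*$, although all the hypotheses of [2, Theorem 5] hold.

The second family in [2] satisfies (a) for the dual nondegenerate basis $\{1,2,5\}$. Its degenerate row is $x_5=(x_3+x_4)/2$, so Corollary 4 confirms the limit $[-2,5]$ claimed for that family.

**Example 2. (Primal nondegenerate limit)** Minimize $x_1+x_2$ subject to $x_1+x_2=1$ and $x\ge0$. Let $k=2$, $B=\{1\}$, and

$$x=(1-\delta,\ \delta)^T,\qquad y=1-\delta,\qquad s=(\delta,\ \delta)^T.$$

Then $x_B^*=1$ and $\rho=\delta/(1-\delta)\to0$. Since $s^*=0$ and $d^*=(0,1)^T$, we have $R^*=[0,\infty)$. On the other hand, $v=w_2/(w_1+w_2)=\delta$ and $d=(-\delta,\,1-\delta)^T$. Hence

$$R=\Big[-\frac{\delta}{1-\delta},\ 1\Big]\to[0,1]\ne R^*.$$

Table 1. Basis regions and limits of the characteristic regions

| problem | basis | degeneracy | $R^*$ | $\lim R$ |
|---|---|---|---|---|
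| Example 1, first family | $\{1,2,4\}$ | primal only | $[-2,\,1/3]$ | $[-1/4,\,1/3]$ |
| Example 1, second family | $\{1,2,5\}$ | primal only | $[-2,\,5]$ | $[-2,\,5]$ |
| Example 2 | $\{1\}$ | dual only | $[0,\,\infty)$ | $[0,\,1]$ |

## 5. CONCLUSION

We proved that $x^TFe_k\to0$ along any sequence of interior solutions converging to an optimal solution, using only identity (2), a convergent subsequence and complementary slackness. When the limit is the solution of an optimal basis and (a) holds, one least-squares comparison shows that the perturbation direction converges to that of the basis.

Under those hypotheses, the characteristic region is asymptotically contained in the region of the basis. It converges to that region exactly when (5) holds. Neither primal nor dual nondegeneracy alone guarantees (5), so the convergence theorem of [2] needs this additional condition.

## REFERENCES

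[1] Kim, W.-J., C.-K. Park, and S. Park, "An ϵ-sensitivity analysis in the primal-dual interior point method," *European Journal of Operational Research* 116 (1999), 629-639.

[2] Park, C.-K., W.-J. Kim, and S. Park, "On the relationship between ϵ-sensitivity analysis and sensitivity analysis using an optimal basis," *International Journal of Management Science* 10, 2 (2004).

[3] Stewart, G. W., "On scaled projections and pseudoinverses," *Linear Algebra and its Applications* 112 (1989), 189-193.

[4] Tseng, P. and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* 56 (1992), 301-319.

[5] Vanderbei, R. J. and J. C. Lagarias, "I. I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* 114 (1990), 109-119.

[6] Yıldırım, E. A. and M. J. Todd, "Sensitivity analysis in linear programming and semidefinite programming using interior-point methods," *Mathematical Programming* 90 (2001), 229-261.

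[7] Yıldırım, E. A. and M. J. Todd, "An interior-point approach to sensitivity analysis in degenerate linear programs," *SIAM Journal on Optimization* 12 (2002), 692-714.
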